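\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bS}{\mathbf{S}}

\title{Distributional Shrinkage by Duality:\\
A Short Proof for the Universal Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal $X\in\R^d$ is observed as $Y=X+\sigma Z$, where only $\sigma$ and a few
moments of the noise $Z$ are known. With $q$ the density of $Y$, Liang (2025)
proved that the denoisers
\[
\bT_1(y)=y+\frac{\sigma^2}{2}\nabla\log q(y),
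\]
\[
\bT_2(y)=\bT_1(y)-\frac{\sigma^4}{8}\nabla\Big(\frac12\|\nabla\log q(y)\|^2+\Delta\log q(y)\Big)
\]
recover the law of $X$ with errors $O(\sigma^4)$ and $O(\sigma^6)$, both in
generalized moments and in the Monge--Amp\`ere equation. We derive all four
statements from one estimate. The idea is to hold $q$ fixed and treat the step
size of the denoiser as a free variable. The Monge--Amp\`ere bounds then follow
from the moment estimate by a change of variables, and no coefficient of the
Monge--Amp\`ere residual has to be computed. The rates are unchanged, and several
hypotheses turn out to be unnecessary.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a signal $X$ with density $p$ on $\R^d$, an independent symmetric noise
vector $Z$, and the measurement
\[
Y=X+\sigma Z,\qquad \sigma\in(0,1),\qquad \eta:=\sigma^2/2 .
\]
Distributional denoising asks for a map, built from $\sigma$ and the density $q$
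of $Y$, that carries the law of $Y$ close to the law of $X$. Put
\begin{equation}
\label{eq:fg}
f=\log q,\qquad g=-\tfrac12\|\nabla f\|^2-\Delta f .
\end{equation}
Liang \cite{Lia25a} studies the two maps
\[
\bT_1(y)=y+\eta\nabla f(y),\qquad
\bT_2(y)=y+\eta\nabla f(y)+\frac{\eta^2}{2}\nabla g(y).
\]
His main result is that, for $K=1,2$, smooth $p$, and any noise with suitable
moments,
\begin{align}
\E\, m(\bT_K(Y))-\E\, m(X)&=O(\sigma^{2K+2})&&\text{for smooth test functions }m,
\label{eq:weak}\\
p(\bT_K)\det\nabla\bT_K-q&=O(\sigma^{2K+2})&&\text{uniformly on a compact domain.}
\label{eq:strong}
\end{align}
In \cite{Lia25a} these are four theorems with four separate calculations. The
heaviest is \eqref{eq:strong} for $K=2$. It multiplies out the expansions of a
density and a determinant, converts derivatives of $p$ into derivatives of $q$,
and cancels the result with a nonlinear fourth-order identity. Our point is that
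this calculation can be omitted altogether.

\paragraph{Freezing the Noisy Density}
The parameter $\eta$ plays two roles: it determines $q$, and it is the step size
of the denoiser. We separate them. Fix $\sigma$, and hence $q$. For a free
parameter $t\ge0$, let $\bS_t$ be the map $\bT_K$ with step size $t$, and let
\[
\rho_t=\sum_{j=0}^K\frac{(-t)^j}{j!}\Delta^jq
\]
be the truncated backward heat series. The proof uses two facts.
\begin{enumerate}
\item[(a)] $p=\rho_\eta+O(\eta^{K+1})$. This is the identity $e^{-x}e^x=1$, and it
is the only place where the noise enters.
\item[(b)] $\int m(\bS_t)\,q=\int m\,\rho_t+O(t^{K+1})$. This is an integration by
parts, and it concerns $q$ alone.
\end{enumerate}
Taking $t=\eta$ gives \eqref{eq:weak}.

\paragraph{From Moments to Densities}
A bound against test functions does not usually give a pointwise bound. Here it
does, because $t$ is free. Let $R_t=\rho_t(\bS_t)\det\nabla\bS_t-q$. Working on a
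ball, a change of variables and (b) give
\[
\int m(\bS_t)\,R_t=\int m\,\rho_t-\int m(\bS_t)\,q=O(t^{K+1})\qquad(t\to0).
\]
If the expansion of $R_t$ began with a term $a_kt^k$ with $k\le K$, then $a_k$
would integrate to zero against every $m$. So there is no such term, and
$R_t=O(t^{K+1})$ pointwise. Taking $t=\eta$ and using (a) gives
\eqref{eq:strong}.

\paragraph{Notations}
The order $K\in\{1,2\}$ is fixed throughout. We write $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ for Euclidean or Frobenius norms and inner products,
and take the divergence of a matrix row by row. The norm $\|h\|_{C^k}$ is the
largest supremum norm of a partial derivative of $h$ of order $0,\dots,k$.
Integrals are with respect to Lebesgue measure. Constants $C$, and those implied
by $O(\cdot)$, depend only on $d$, $\|p\|_{C^{2K+2}}$, $\E\|Z\|^{2K+2}$, and any
quantities shown as subscripts. We fix a smooth, compactly supported
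$\chi:\R^d\to[0,1]$ equal to $1$ near the origin, and set
$\chi_n=\chi(\cdot/n)$.

\paragraph{Organization}
Section~\ref{sec:literature} credits earlier work, and Section~\ref{sec:setup}
sets up the denoisers and the model. Sections~\ref{sec:moments} and~\ref{sec:MA}
state the results. The proofs are in Appendix~\ref{app:proofs}, with facts (a) and
(b) in Appendix~\ref{app:lemmas}. Appendix~\ref{app:complements} contains two
complements on the hypotheses, which those proofs do not use.

\section{Relations to the Literature}
\label{sec:literature}

The results \eqref{eq:weak} and \eqref{eq:strong}, and the two corollaries on
Tweedie's denoiser below, are due to Liang \cite{Lia25a}. We share two elementary
steps with that paper: Taylor expansion inside the convolution, and Taylor
expansion of the test function followed by integration by parts. Its supporting
lemmas comprise seven expansions of $q$ and its derivatives, four identities for
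$\log q$, a fourth-order divergence identity, and a second-order expansion of the
determinant. Here the expansions are replaced by (a), and the identities for
$\log q$ by \eqref{eq:key}. The last two lemmas, and the calculation they serve,
have no counterpart. No result of \cite{Lia25a} is used.

For Gaussian noise, $\bT_1$ is the half-denoising step of Hyv\"arinen
\cite{Hyv24}. Beyler and Bach \cite{BB25} prove its $O(\sigma^4)$ accuracy for
characteristic functions and in Wasserstein distance. For the latter they compare
it with the probability flow ODE, whose higher-order Taylor approximations are
used as samplers in \cite{DVK22}. Our argument constructs no flow, and $\rho_t$
need not be positive.

The backward heat series goes back to Eddington \cite{Edd13}. The closest use of
it is in Liang's sequel \cite{Lia25b}, which treats all orders for $d=1$ and
Gaussian noise. That paper substitutes the series into an equation between
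distribution functions and matches coefficients with Bell polynomials. No
determinant appears in that formulation.

The identity $\nabla\cdot(q\nabla^2f)=-q\nabla g$ used below is the standard
divergence form of the Bohm potential $g=-2\Delta\sqrt q/\sqrt q$, familiar from
the quantum drift-diffusion equation \cite{JM08,GST09}. Absorbing a Jacobian into
an integral is also the idea behind some proofs of the Lagrange--Good inversion
formula \cite{Abd02,Ngu23}. What we add is the observation that, once $q$ is
frozen, this device makes Monge--Amp\`ere accuracy a consequence of moment
matching.

\section{Denoisers, Signal and Noise}
\label{sec:setup}

\subsection{Differential Equations for the Denoisers}

On the open set $\{q>0\}$, define $f,g$ by \eqref{eq:fg} and put
\[
\bS_t(y)=
\begin{cases}
y+t\nabla f(y), & K=1,\\[2pt]
y+t\nabla f(y)+\frac{t^2}{2}\nabla g(y), & K=2,
\end{cases}
\qquad\text{so that}\quad \bT_K=\bS_\eta .
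\]
Differentiating $q\nabla f=\nabla q$ gives
$q\,\nabla f\otimes\nabla f=\nabla^2q-q\nabla^2f$. Moreover,
\[
\nabla\cdot(q\nabla^2f)=q\,(\nabla^2f\,\nabla f+\nabla\Delta f)=-q\nabla g .
\]
Together these give the one property of $g$ that the proof needs:
\begin{equation}
\label{eq:key}
\nabla\cdot(q\,\nabla f\otimes\nabla f)=\nabla\Delta q+q\nabla g .
\end{equation}

The Monge--Amp\`ere theorems of \cite{Lia25a} are phrased for solutions of
\begin{equation}
\label{eq:DE}
q\nabla f=\nabla q,\qquad
q\nabla g=\nabla^2f\,\nabla q+\Delta q\,\nabla f-\nabla\Delta q .
\end{equation}
These give the same maps. Indeed, \eqref{eq:DE} determines $\nabla f$ and
$\nabla g$, and \eqref{eq:fg} solves it, as one sees by differentiating
$g=\frac12\|\nabla f\|^2-\Delta q/q$.

\subsection{Assumptions on the Signal and Noise}

The following two assumptions are those of \cite{Lia25a}, written for both orders
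at once. They are in force throughout.

\begin{assumption}[Smoothness]
\label{ass:smooth}
$\|p\|_{C^{2K+2}}<\infty$.
\end{assumption}

\begin{assumption}[Moments of Noise]
\label{ass:noise}
$Z$ is symmetric, $\E\|Z\|^{2K+2}<\infty$, and $\E Z_iZ_j=\delta_{ij}$. If $K=2$,
then also
$\E Z_iZ_jZ_kZ_l=\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$.
\end{assumption}

Thus the mixed moments of $Z$ of order at most $2K+1$ are those of
$\mathcal N(0,I_d)$. Also, $q(y)=\E\,p(y-\sigma Z)$ may be differentiated under
the expectation, so $\|q\|_{C^{2K+2}}\le\|p\|_{C^{2K+2}}$.

\section{Matching Generalized Moments}
\label{sec:moments}

We measure the displacement of the denoiser by
\[
r=\|\nabla f\|\quad(K=1),\qquad r=\|\nabla f\|+\|\nabla g\|^{1/2}\quad(K=2).
\]

\begin{assumption}[Integrability of Denoisers]
\label{ass:int}
$q>0$ on $\R^d$, and $\E\,r(Y)^{K+1}\le M<\infty$.
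\end{assumption}

For $K=1$ this is the condition of \cite{Lia25a}. For $K=2$ it is weaker: it asks
for a moment of $\nabla g$ of order $3/2$ instead of $3$, and it does not ask that
$q\|\nabla f\|^2$ be bounded. Positivity of $q$ is implicit in \cite{Lia25a},
where $\log q$ is a real function on $\R^d$. It can be dropped
(Proposition~\ref{prop:zeros}).

\begin{definition}[Test Functions]
A function $m:\R^d\to\R$ is \emph{admissible} if
$\|m\|_{L^1}+\|m\|_{C^{K+1}}<\infty$.
\end{definition}

Every member of the class $\mathcal M^{K+1}(\R^d)$ of \cite{Lia25a} is admissible.
Such a function is integrable and bounded, with bounded derivatives of order
$K+1$. Its Taylor polynomials of degree $K$ are therefore uniformly bounded on
unit balls about their centers, and this bounds the intermediate derivatives. We
do not need the further requirement $\nabla m\in L^1$ of that class.

\begin{theorem}[Moment Matching: First- and Second-Order Denoisers]
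\label{thm:moments}
Let $K\in\{1,2\}$. Under Assumptions~\ref{ass:smooth}, \ref{ass:noise}
and~\ref{ass:int}, every admissible $m$ satisfies
\[
\big|\E\,m(\bT_K(Y))-\E\,m(X)\big|
\le C\,\big(\|m\|_{L^1}+M\|m\|_{C^{K+1}}\big)\,\sigma^{2K+2}.
\]
\end{theorem}

This contains both moment matching theorems of \cite{Lia25a}. The inequality holds
at each noise level separately. It gives the rate \eqref{eq:weak} when one $M$
serves for all small $\sigma$, which is how the proofs in \cite{Lia25a} use the
integrability hypothesis (see also Proposition~\ref{prop:uniform}).

The constant in \cite{Lia25a} is described as depending only on $m$. This has to
be read with the signal and noise laws fixed. For example, if $Z$ is Gaussian and
$X\sim\mathcal N(0,\tau^2I_d)$ with $\tau\to0$, then $\bT_2(Y)$ tends in law to
$3\sigma Z/8$, and the error is of order $\sigma^2$ whenever $\Delta m(0)\ne0$.

Tweedie's denoiser $\bT^*(y)=y+\sigma^2\nabla f(y)$ is $\bS_{2\eta}$ with $K=1$, so
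the same argument covers it.

\begin{corollary}[Moment Matching: Tweedie's Denoiser]
\label{cor:moments}
In the setting of Theorem~\ref{thm:moments} with $K=1$,
\[
\E\,m(\bT^*(Y))-\E\,m(X)
=\frac{\sigma^2}{2}\,\E\langle\nabla m(Y),\nabla f(Y)\rangle+O_{m,M}(\sigma^4).
\]
\end{corollary}

\section{Denoising and Monge--Amp\`ere Equations}
\label{sec:MA}

For a domain $\Omega\subset\R^d$, the pointwise error of a map $\bT$ is measured
in \cite{Lia25a} by
\[
d_{\mathrm{MA}}(\bT)=\sup_{y\in\Omega}\big|p(\bT(y))\det\nabla\bT(y)-q(y)\big| .
\]
Let $\ell=\|\nabla f\|+\|\nabla^2f\|$ if $K=1$, and
$\ell=\|\nabla f\|+\|\nabla^2f\|+\|\nabla g\|+\|\nabla^2g\|$ if $K=2$.

\begin{assumption}[Boundedness of Denoisers]
\label{ass:bdd}
$q>0$ and $\ell\le L<\infty$ on $\Omega$.
\end{assumption}

\begin{theorem}[Distributional Matching: First- and Second-Order Denoisers]
\label{thm:MA}
Let $K\in\{1,2\}$. Under Assumptions~\ref{ass:smooth}, \ref{ass:noise}
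and~\ref{ass:bdd},
\[
d_{\mathrm{MA}}(\bT_K)\le C_L\,\sigma^{2K+2}.
\]
\end{theorem}

This contains both Monge--Amp\`ere bounds of \cite{Lia25a}, whose proofs likewise
treat $L$ as independent of $\sigma$. That paper also assumes that $\Omega$ is
compact and that $\nabla\bT_K$ is positive definite on $\Omega$. The inequality
needs neither. It does not need Assumption~\ref{ass:int} either, because the
moment estimate is applied only on a ball.

\begin{corollary}[Distributional Matching: Tweedie's Denoiser]
\label{cor:MA}
In the setting of Theorem~\ref{thm:MA} with $K=1$,
\[
d_{\mathrm{MA}}(\bT^*)=\frac{\sigma^2}{2}\sup_\Omega|\Delta q|+O_L(\sigma^4).
\]
\end{corollary}

\appendix

\section{Proofs of Theorems}
\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:moments}}

\begin{proof}[Proof of Theorem~\ref{thm:moments} and Corollary~\ref{cor:moments}]
We may assume that $m$ has compact support. Indeed, replacing $m$ by $m\chi_n$
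increases $\|m\|_{L^1}$ and $\|m\|_{C^{K+1}}$ by at most a constant factor, and the
expectations in both statements converge as $n\to\infty$ by dominated convergence.

Lemma~\ref{lem:deconv} and Lemma~\ref{lem:transport} with $U=\R^d$ give
\[
\E\,m(\bS_t(Y))-\E\,m(X)=\int m\,(\rho_t-\rho_\eta)
+O\big(\|m\|_{L^1}\eta^{K+1}+M\|m\|_{C^{K+1}}t^{K+1}\big).
\]
The theorem is the case $t=\eta$. The corollary is the case $K=1$, $t=2\eta$, where
the integral equals $-\eta\int m\Delta q=\eta\int\langle\nabla m,\nabla f\rangle q$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:MA}}

\begin{proof}[Proof of Theorem~\ref{thm:MA}]
Keep $\sigma$ fixed. For $t\in[0,1]$, let $R_t=\rho_t(\bS_t)\det\nabla\bS_t-q$ on
$\{q>0\}$.

\emph{Step 1: $R_t$ has an expansion in $t$.}
In $\rho_t(\bS_t(y))$, replace each $\Delta^jq$ by its Taylor polynomial of degree
$K-j$ about $y$. The function $\Delta^jq$ has $2(K+1-j)$ bounded derivatives and
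carries the factor $t^j$, and $\|\bS_t(y)-y\|\le t\ell(y)$. So the error is of
order $t^{K+1}$. After this replacement, $R_t(y)$ is a polynomial in $t$, in the
derivatives of $q$ of order at most $2K$ at $y$, and in the derivatives that make
up $\ell(y)$. Discarding the powers above $t^K$, we get, for every $\lambda$,
\begin{equation}
\label{eq:expansion}
R_t=\sum_{k=0}^Ka_k\,t^k+O_\lambda(t^{K+1})\qquad\text{on }\{\ell\le\lambda\},
\end{equation}
where the $a_k$ are continuous functions on $\{q>0\}$ that do not depend on $t$.

\emph{Step 2: all the $a_k$ vanish.}
Suppose not, and let $k$ be the least index with $a_k\not\equiv0$. Choose an open
ball $B$ with $\overline B\subset\{q>0\}$ and $m\in C_c^\infty(B)$ such that
$\int m\,a_k\neq0$. Both $\ell$ and $r$ are bounded on $\overline B$. By
\eqref{eq:expansion},
\begin{equation}
\label{eq:limit}
\lim_{t\to0}\ t^{-k}\int_Bm(\bS_t)\,R_t=\int m\,a_k\ne0 .
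\end{equation}
As $t\to0$, the map $\bS_t$ tends to the identity in $C^1(\overline B)$. Hence, for
small $t$, it is injective on $B$ with positive Jacobian. Also
$\bS_t(B)\supset\operatorname{supp}m$, because for $x\in\operatorname{supp}m$ the
map $y\mapsto x+y-\bS_t(y)$ is a contraction of $\overline B$ into $B$. The
substitution $x=\bS_t(y)$ therefore gives
\[
\int_Bm(\bS_t)\,R_t=\int m\,\rho_t-\int_Bm(\bS_t)\,q .
\]
By Lemma~\ref{lem:transport} with $U=B$, the right side is $O_{m,B,q}(t^{K+1})$.
Since $k\le K$, this contradicts \eqref{eq:limit}.

\emph{Step 3: take $t=\eta$.}
The conclusion of Step 2 is exact, so its constants play no further role. By
\eqref{eq:expansion}, $R_t=O_L(t^{K+1})$ on $\Omega$ for all $t\in[0,1]$. With
Lemma~\ref{lem:deconv}, we obtain on $\Omega$
\[
p(\bT_K)\det\nabla\bT_K-q=R_\eta+(p-\rho_\eta)(\bT_K)\det\nabla\bT_K
=O_L(\eta^{K+1}).\qedhere
\]
\end{proof}

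\begin{proof}[Proof of Corollary~\ref{cor:MA}]
Repeat Step 3 with $K=1$ and $t=2\eta$. Lemma~\ref{lem:deconv} gives
$p-\rho_{2\eta}=\eta\Delta q+O(\eta^2)$. On $\Omega$ we have
$\Delta q(\bT^*)\det\nabla\bT^*=\Delta q+O_L(\eta)$. Hence
$p(\bT^*)\det\nabla\bT^*-q=\eta\Delta q+O_L(\eta^2)$ there.
\end{proof}

\section{Supporting Lemmas}
\label{app:lemmas}

\begin{lemma}
\label{lem:deconv}
$\sup_{\R^d}|p-\rho_\eta|\le C\eta^{K+1}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:deconv}]
For $0\le j\le K$, expand $\Delta^jq(y)=\E\,\Delta^jp(y-\sigma Z)$ in $\sigma Z$ to
degree $2(K-j)+1$. By Assumption~\ref{ass:noise}, the odd terms vanish,
$\E\langle Z,\nabla\rangle^2=\Delta$, and, if $K=2$,
$\E\langle Z,\nabla\rangle^4=3\Delta^2$. Thus, uniformly in $y$,
\[
\Delta^jq=\sum_{i=0}^{K-j}\frac{\eta^i}{i!}\Delta^{i+j}p+O(\eta^{K+1-j}).
\]
Multiply by $(-\eta)^j/j!$ and sum over $j$. The coefficient of $\eta^n\Delta^np$ is
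$\sum_{i+j=n}(-1)^j/(i!\,j!)$, which is $1$ for $n=0$ and $0$ for $1\le n\le K$.
\end{proof}

\begin{lemma}
\label{lem:transport}
Let $U\subset\{q>0\}$ be open, and let $m$ be admissible with compact support in
$U$. For all $t>0$,
\[
\Big|\int_Um(\bS_t)\,q-\int m\,\rho_t\Big|
\le C\,\|m\|_{C^{K+1}}\,t^{K+1}\int_Ur^{K+1}q .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
Normalize $\|m\|_{C^{K+1}}=1$. For $K=1$, Taylor's theorem gives
$m(\bS_t)=m+t\langle\nabla m,\nabla f\rangle+O((tr)^2)$ on $U$. For $K=2$,
\[
m(\bS_t)=m+t\langle\nabla m,\nabla f\rangle
+\frac{t^2}{2}\Big[\langle\nabla m,\nabla g\rangle
+\langle\nabla^2m,\nabla f\otimes\nabla f\rangle\Big]+O\big((tr)^3\big).
\]
To see this, note that $\|t\nabla f\|\le tr$ and $\|t^2\nabla g\|\le(tr)^2$. Where
$tr\le1$, the formula is Taylor's theorem. Where $tr>1$, each term on either side
is separately $O((tr)^3)$.

Now integrate against $q$ over $U$. By $q\nabla f=\nabla q$, by \eqref{eq:key}, and
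by integration by parts,
\begin{align*}
\int\langle\nabla m,\nabla f\rangle\,q&=-\int m\,\Delta q,\\
\int\Big[\langle\nabla m,\nabla g\rangle
+\langle\nabla^2m,\nabla f\otimes\nabla f\rangle\Big]q
&=-\int\langle\nabla m,\nabla\Delta q\rangle=\int m\,\Delta^2q .
\end{align*}
So the main terms add up to $\int m\,\rho_t$.
\end{proof}

This completes the proofs of both theorems and both corollaries.

\section{Complements on the Hypotheses}
\label{app:complements}

The proofs in \cite{Lia25a} take two things for granted: that $q$ does not vanish,
and that quantities assumed finite for each $\eta\in[0,c)$ stay bounded as
$\eta\to0$. This appendix goes beyond that paper. It shows that the first can be
dropped from Theorem~\ref{thm:moments}, and that the second follows from the
hypotheses of \cite{Lia25a} at $\eta=0$.

\begin{proposition}[Zeros of the Noisy Density]
\label{prop:zeros}
Theorem~\ref{thm:moments} holds without the condition $q>0$, with $\nabla f$ and
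$\nabla g$ set to zero on $\{q=0\}$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:zeros}]
We need Lemma~\ref{lem:transport} with $U=\R^d$. The identity $q\nabla f=\nabla q$
persists, since zeros of $q$ are minima. It remains to check \eqref{eq:key} in the
sense of distributions when $K=2$. Let $\theta=q/(q+\varepsilon)$. The field
$\theta q\,\nabla f\otimes\nabla f=\nabla q\otimes\nabla q/(q+\varepsilon)$ is $C^1$
on $\R^d$, with divergence
\[
\theta\,(\nabla\Delta q+q\nabla g)+\theta(1-\theta)\,q\,\|\nabla f\|^2\nabla f .
\]
Let $\varepsilon\to0$. Since $\int r^3q<\infty$, dominated convergence gives
\eqref{eq:key} with $\mathbf 1_{\{q>0\}}\nabla\Delta q$ in place of
$\nabla\Delta q$. These agree almost everywhere, by repeated use of the fact that
the gradient of a $C^1$ function vanishes almost everywhere on its zero set.
\end{proof}

\begin{proposition}[Uniformity in the Noise Level]
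\label{prop:uniform}
Let $f_0,g_0$ be given by \eqref{eq:fg} with $p$ in place of $q$.
\begin{enumerate}
\item[(i)] If $\Omega$ is compact and $p>0$ on $\Omega$, then
Assumption~\ref{ass:bdd} holds with one $L$ for all small $\sigma$.
\item[(ii)] Let $p>0$ on $\R^d$. Suppose $\E\|\nabla f_0(X)\|^2<\infty$ if $K=1$, and
$\E\|\nabla g_0(X)\|^2<\infty$ if $K=2$. Then Assumption~\ref{ass:int} holds with
one $M$ for all $\sigma$.
\end{enumerate}
\end{proposition}

The proof combines Jensen's inequality, used as in \cite{BB25}, with an energy
estimate in the spirit of \cite{JM08,GST09}.

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
(i) Since $|q-p|\le C\sigma$, the density $q$ is bounded below on $\Omega$ for small
$\sigma$. The derivatives in $\ell$ are polynomials in $1/q$ and derivatives of $q$
of order at most $2K$, so they are bounded.

(ii) For $a\ge1$, the function $(u,v)\mapsto|u|^a/v^{a-1}$ is convex on
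$\R\times(0,\infty)$. As $q$ is an average of translates of $p$, Jensen's
inequality gives
\begin{equation}
\label{eq:jensen}
\|\partial^\alpha q/q\|_{L^a(q)}\le\|\partial^\alpha p/p\|_{L^a(p)},
\qquad|\alpha|\le3 .
\end{equation}
This settles $K=1$. For $K=2$, write $s=\nabla f_0$, $H=\nabla^2f_0$,
$v=(1+\|s\|^2)^{1/2}$, and
\[
A_n=\int\chi_n^6v^2\|H\|^2p,\qquad B_n=\int\chi_n^6v^6p .
\]
Test $ps=\nabla p$ against $\chi_n^6v^4s$, and test $p\nabla g_0=-\nabla\cdot(pH)$
against $\chi_n^6v^2s$. Since
$\langle H,\nabla(v^2s)\rangle=v^2\|H\|^2+2\|Hs\|^2$, integration by parts and
H\"older's inequality give
\begin{align*}
B_n&\le C\int\big(\chi_n^6v^4\|H\|+\chi_n^5v^5\big)p
\le C\big(A_n^{1/2}B_n^{1/2}+B_n^{5/6}\big),\\
A_n&\le\int\big(\chi_n^6v^3\|\nabla g_0\|+C\chi_n^5v^3\|H\|\big)p
\le\|\nabla g_0\|_{L^2(p)}B_n^{1/2}+CA_n^{1/2}B_n^{1/3}.
\end{align*}
The first line yields $B_n\le C(1+A_n)$. The second then bounds $A_n$ by a fixed
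multiple of $(1+A_n)^{5/6}$. So both sequences are bounded, and hence $s\in L^6(p)$
and $\nabla^2p/p=H+s\otimes s\in L^2(p)$.

Dividing \eqref{eq:DE} by $q$ gives, for every $\sigma\ge0$,
\[
\nabla g+\frac{\nabla\Delta q}{q}
=\Big(\frac{\nabla^2q}{q}+\frac{\Delta q}{q}I_d-\nabla f\otimes\nabla f\Big)\nabla f .
\]
By \eqref{eq:jensen} and H\"older's inequality ($\frac12+\frac16=\frac23$), the
right side is bounded in $L^{3/2}(q)$ uniformly in $\sigma$. At $\sigma=0$ this shows
that $\nabla\Delta p/p\in L^{3/2}(p)$. The same Jensen argument, applied to
$\nabla\Delta$, bounds $\nabla\Delta q/q$ uniformly in $L^{3/2}(q)$. Hence $\nabla g$
is uniformly bounded in $L^{3/2}(q)$. Together with the bound on $\nabla f$ in
$L^6(q)$, this bounds $\E\,r(Y)^3$.
\end{proof}

\end{document}
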